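# A SHORT PROOF OF EXISTENCE OF THE CENTRAL SUBSPACE FOR PREDICTORS WITH A POSITIVE DENSITY ON A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the central dimension-reduction subspace exists, for any response, when the predictor has a density that is positive on an open convex set and zero elsewhere. The proof exhibits the subspace as the span of the gradients of smoothed conditional probabilities. Chiaromonte and Cook (2002) assert existence under a condition on the closed support alone. We show that this assertion is false, so some added hypothesis is unavoidable. Under their condition we prove a pointwise version of it. For predictors with a density, we also prove their extension to sets with linked sections, provided these consist of density points, and their result on analytic location regressions.

*Key words and phrases:* Central subspace, conditional independence, smoothing, sufficient dimension reduction.

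## 1. Introduction

The regression of a response $Y$ on a vector $X$ of $p$ predictors is easier to study, and to plot, when $X$ can be traded for a projection that carries the same information on $Y$. Many subspaces may serve this purpose. Sufficient dimension reduction singles out their intersection, the *central subspace*, and so needs a guarantee that the intersection serves as well.

In Chiaromonte and Cook (2002), henceforth CC, this guarantee is Proposition 2.2, which we regard as their main theorem. It asserts that the central subspace exists for every response when

**(C)** the closed support of $X$ contains an open convex set $\Omega$ with $\Pr(X\in\Omega)=1$.

Our aim is a simpler proof. However, *the proposition is false as printed, and cannot be proved at that strength*.

### 1.1 *A cautionary illustration*

Let $X=(X_1,X_2)$ be the origin with probability $1/2$, and standard normal otherwise. Then (C) holds with $\Omega=\mathbb R^2$. For $Y=1\{X=0\}$ we have

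$$Y=1\{X_1=0\}=1\{X_2=0\}\quad\text{almost surely.}$$

Each coordinate axis thus retains all the information on $Y$, while their intersection $\{0\}$ retains none. There is no central subspace.

The faulty step is in the proof of CC's Proposition A.2, where an almost sure identity is taken to hold at every point of $\Omega$. In our example each identity above fails along an axis, and it is along the axes that their argument has to travel.

### 1.2 *What lies ahead*

Section 2 introduces the density condition that repairs the statement, and shows that neither half of it can be dropped. Section 3 states the existence result, compares our proof with earlier ones, and treats the other existence claims in CC. Section 4 contains final remarks. Proofs are collected in the Appendix, and none relies on a result of CC.

## 2. Dimension reduction subspaces and null sets

Write $P_S$ for the orthogonal projection on a subspace $S\subseteq\mathbb R^p$. We call $S$ a *dimension-reduction subspace* (DRS) if $Y\perp\!\!\!\perp X\mid P_SX$. A DRS contained in every DRS is the *central subspace* $S_{Y|X}$. The response may take values in any measurable space. Throughout, "a.s." refers to the law of $X$ and "a.e." to Lebesgue measure.

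For each measurable set $B$ of response values, fix a Borel function $m_B:\mathbb R^p\to[0,1]$ with $m_B(X)=\Pr(Y\in B\mid X)$ a.s. The standard characterization of conditional independence (Kallenberg (2002), Proposition 6.6) says that $S$ is a DRS if and only if, for every $B$,

$$m_B(X)=g(P_SX)\ \text{ a.s., for some Borel } g:S\to[0,1]. \tag{2.1}$$

Whether (2.1) holds depends on the null sets of $X$, which the closed support does not determine. We therefore strengthen (C) to

**(D)** $X$ has a density that is positive a.e. on an open convex set $\Omega$, and zero off $\Omega$.

Under (D), "a.s." and "a.e. on $\Omega$" mean the same thing. Openness costs nothing, because the boundary of a convex set is Lebesgue null.

The example of Subsection 1.1 shows that we need $X$ to have a density. To see that we also need positivity, take a dense open set $A\subset(0,1)$ of measure less than 1, and let $A^c=(0,1)\setminus A$. Let $X$ be uniform on $(A\times A)\cup(A^c\times A^c)$. Then $X$ has a density, and (C) holds with $\Omega=(0,1)^2$. Yet the response $Y=1_A(X_1)=1_A(X_2)$ is not constant, so both axes are DRS's and $\{0\}$ is not.

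Difficulties of this kind are familiar from the intersection property of conditional independence; see Dawid (1979) and Peters (2015).

## 3. Existence of the central subspace

Let $\mathbb B(x,r)$ be the closed ball with center $x$ and radius $r$. Let $k$ be the standard mollifier, a smooth symmetric probability density vanishing off $\mathbb B(0,1)$. For $r>0$, set

$$m_{B,r}(x)=\int m_B(x+rz)\,k(z)\,dz,\qquad \Omega_r=\{x:\mathbb B(x,r)\subseteq\Omega\}.$$

**PROPOSITION 3.1.** *Under (D), the central subspace exists for every response $Y$, and it equals*

$$G=\operatorname{Span}\{\nabla m_{B,r}(x):\ B\text{ measurable},\ r>0,\ x\in\Omega_r\}.$$

The proof rests on two observations. A function of $P_Sx$ has its gradient in $S$, so $G$ lies in every DRS. A function is constant along a segment orthogonal to its gradients, so $G$ is itself a DRS. Smoothing provides the gradients and also removes the null sets. It cannot be omitted: for $Y=1\{\beta'X>0\}$ with $\beta\neq0$ and $X$ standard normal, the unsmoothed gradients vanish a.e.

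### 3.1 *Relation to earlier proofs*

Existence under (D) is not a new statement; it is Proposition 6.4 of Cook (1998). The earlier arguments known to us treat two DRS's at a time. CC join points by chains whose steps preserve one projection or the other, and they state without proof that open convex sets admit such chains. The M-sets of Yin *et al.* (2008) express a related chain condition. A chain argument needs further work to avoid the exceptional sets in (2.1).

The closest argument is Lemma 2.1 of Portier and Delyon (2011), to whom we owe the use of smoothing in this problem. They show that the smoothed regression function is invariant under two projections, iterate these, and invoke the convergence of alternating projections. This gives the result on a ball, and the balls must then be patched together.

Patching is a real step. Corollary 2.3 of that preprint asserts existence whenever $X$ has a density whose support has a null boundary. This fails for $X$ uniform on $(0,1)^2\cup(-1,0)^2$ and $Y=1\{X_1>0\}=1\{X_2>0\}$.

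Our proof keeps the smoothing and dispenses with pairs of subspaces, chains, alternating projections and patching. Spans of gradients are themselves an established tool for *estimation* in smooth regressions (Samarov (1993), Xia (2007)). Yuan *et al.* (2023) use smoothed gradients, assuming a differentiable link and taking existence as known. What we add is that such a span proves existence, with no smoothness assumption on $Y\mid X$.

### 3.2 *Some companion results*

First, CC weaken convexity to *linked sections*. Written in terms of points of $\Omega$, their condition is as follows. For any subspaces $V,W$ and any $x,y\in\Omega$ with $P_{V\cap W}x=P_{V\cap W}y$, some finite sequence in $\Omega$ leads from $x$ to $y$, with each step preserving $P_V$ or $P_W$.

This extension becomes correct when support points are replaced by density points. Recall that $x$ is a *density point* of $D$ if $r^{-p}\operatorname{Leb}(\mathbb B(x,r)\setminus D)\to0$ as $r\downarrow0$.

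**PROPOSITION 3.2.** *Let $X$ have density $f$. Suppose that a Borel set $\Omega$ has probability 1, has linked sections, and consists of density points of $\{f>0\}$. Then the central subspace exists for every response.*

The last requirement is automatic when $\Omega$ is open and $f>0$ a.e. on it.

Second, we record what is true under (C) alone. Fix a version $K(x,\cdot)$, $x\in\Omega$, of the conditional distribution of $Y\mid X$. Call $S$ *exact* if $K(x,\cdot)=K(y,\cdot)$ for all $x,y\in\Omega$ with $P_Sx=P_Sy$.

**PROPOSITION 3.3.** *Under (C), the intersection of all exact subspaces is exact, and is a DRS.*

This pointwise statement is the one that CC's chain argument supports. The subspace can depend on the version $K$. In Subsection 1.1, one version gives the first axis and another gives the second.

Third, CC's Proposition 2.1, on location regressions with an analytic mean, also needs a correction. Let $a,b$ be independent, square integrable and rational-valued, with positive mass at every rational. Take $X=(a+b\sqrt2,\,a-b\sqrt2)$ and $Y=X_1$. The support is $\mathbb R^2$ and the mean function is linear. But each coordinate determines $X$, so there is no central subspace. Here it is enough to add that $X$ has a density.

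**PROPOSITION 3.4.** *Let $X$ have a density and a closed support with non-empty interior. Suppose that $Y$ is real and integrable, that $Y\perp\!\!\!\perp X\mid E(Y\mid X)$, and that $E(Y\mid X)=\alpha(X)$ a.s. with $\alpha$ analytic on $\mathbb R^p$. Then $S_{Y|X}$ exists and equals $\operatorname{Span}\{\nabla\alpha(x):x\in\mathbb R^p\}$.*

## 4. Discussion

Each part of (D) enters the proof of Proposition 3.1 once. Positivity turns (2.1) into an identity that can be smoothed. Convexity provides a segment along which to differentiate. Absolute continuity returns us from the smoothed functions to the law of $X$. No moments are needed, and $Y\mid X$ is unrestricted.

Our conditions are sufficient, and we do not claim that they are necessary. For predictors without a density, we have proved only the pointwise Proposition 3.3.

## Appendix

### *The main existence result*

We use two textbook properties of mollifiers (Evans (2010), Appendix C). For a bounded Borel function $m_B$, each $m_{B,r}$ is smooth, and $m_{B,r}\to m_B$ a.e. as $r\downarrow0$. Hence

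$$m_B^*=\limsup_{n\to\infty}m_{B,1/n}$$

is a Borel function with values in $[0,1]$, and $m_B^*(X)=m_B(X)$ a.s. whenever $X$ has a density.

**LEMMA A.1.** *Let $\Omega$ be open and $u:\Omega\to[0,1]$ be Borel. If $u(x)=u(y)$ for all $x,y\in\Omega$ with $P_Sx=P_Sy$, then $u=g\circ P_S$ on $\Omega$ for a Borel $g:S\to[0,1]$.*

PROOF. Extend $u$ by zero, and put $g(t)=\sup_c u(t+c)$, with $c$ ranging over a countable dense subset of $S^\perp$. For $x\in\Omega$, each term $u(P_Sx+c)$ is $u(x)$ or $0$. Since $\Omega$ is open, at least one term is $u(x)$. ∎

**PROOF OF PROPOSITION 3.1.** *$G$ lies in every DRS.* Let $S$ be a DRS and fix $B$. By (2.1) and (D), $m_B=g\circ P_S$ a.e. on $\Omega$. Therefore

$$m_{B,r}(x)=\int g(P_Sx+rP_Sz)\,k(z)\,dz,\qquad x\in\Omega_r.$$

The set $\Omega_r$ is open, and the right side is unchanged when $x$ moves along $S^\perp$. Thus $\nabla m_{B,r}(x)\in S$ on $\Omega_r$, and $G\subseteq S$.

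*$G$ is a DRS.* Fix $B$, and take $x,y\in\Omega$ with $P_Gx=P_Gy$. The segment $[x,y]$ is a compact subset of $\Omega$, so it lies in $\Omega_r$ for all small $r$. Along it, $\nabla m_{B,r}$ belongs to $G$ and is thus orthogonal to $y-x$. Hence $m_{B,r}(x)=m_{B,r}(y)$ for all small $r$, and so $m_B^*(x)=m_B^*(y)$. By Lemma A.1, $m_B(X)=m_B^*(X)=g(P_GX)$ a.s. for a Borel $g$, which is (2.1). ∎

### *The companion results*

**PROOF OF PROPOSITION 3.2.** Let $S$ be a DRS, fix $B$, and put $D=\{f>0\}$. By (2.1), $m_B=g\circ P_S$ a.e. on $D$. For every $x\in\Omega$, as $r\downarrow0$,

$$\Big|m_{B,r}(x)-\int g(P_Sx+rP_Sz)k(z)\,dz\Big|\le(\max k)\,r^{-p}\operatorname{Leb}(\mathbb B(x,r)\setminus D)\to0.$$

Hence $m_B^*(x)=m_B^*(y)$ for all $x,y\in\Omega$ with $P_Sx=P_Sy$. The function $m_B^*$ does not depend on $S$.

Now let $V,W$ be DRS's and $T=V\cap W$. No step of a linking sequence changes $m_B^*$, so $m_B^*$ is constant on each set $\{x\in\Omega:P_Tx=t\}$. For almost every $t$ under the law of $P_TX$, this set carries the conditional law of $X$ given $P_TX=t$. Consequently

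$$m_B(X)=m_B^*(X)=E(m_B^*(X)\mid P_TX)\quad\text{a.s.},$$

and $T$ is a DRS. It follows that a DRS of least dimension is contained in every DRS. ∎

**PROOF OF PROPOSITION 3.3.** Let $S_0$ be the intersection of the exact subspaces. Then $S_0^\perp$ is the sum of their orthogonal complements, so it has a basis $v_1,\dots,v_d$ with each $v_i$ orthogonal to some exact subspace.

Starting from any point of $\Omega$, sufficiently small successive moves $t_1v_1,\dots,t_dv_d$ stay in $\Omega$ and leave $K$ unchanged. Thus $K$ is locally constant on each set $\Omega\cap(x+S_0^\perp)$. These sets are convex, so $K$ is constant on each, and $S_0$ is exact. Lemma A.1 with $u=K(\cdot,B)$ gives (2.1). ∎

**PROOF OF PROPOSITION 3.4.** Let $H$ be the stated span. Then $\alpha=\alpha\circ P_H$ on $\mathbb R^p$. By assumption, each $m_B(X)$ is a.s. a Borel function of $\alpha(X)$, and hence of $P_HX$. So $H$ is a DRS.

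Let $S$ be any DRS. Then $E(Y\mid X)=E(Y\mid P_SX)$ a.s., so $\alpha=g\circ P_S$ on a Borel set $D$ of probability 1, for some $g$. Fix a non-zero $v\in S^\perp$, and put

$$N=\{x\in D:v'\nabla\alpha(x)\ne0\}.$$

On each line $L$ parallel to $v$, the function $\alpha$ is constant on $D\cap L$. The points of $N\cap L$ are therefore isolated, and so countable. By Fubini's theorem $N$ is Lebesgue null, whence $v'\nabla\alpha(X)=0$ a.s. By continuity $v'\nabla\alpha$ vanishes on the closed support, and by analyticity it vanishes everywhere. Thus $H\subseteq S$. ∎

## References

Chiaromonte, F. and Cook, R. D. (2002). Sufficient dimension reduction and graphics in regression, *Ann. Inst. Statist. Math.*, **54**, 768–795.

Cook, R. D. (1998). *Regression Graphics*, Wiley, New York.

Dawid, A. P. (1979). Some misleading arguments involving conditional independence, *J. Roy. Statist. Soc. Ser. B*, **41**, 249–252.

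Evans, L. C. (2010). *Partial Differential Equations*, 2nd ed., American Mathematical Society, Providence.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed., Springer, New York.

Peters, J. (2015). On the intersection property of conditional independence and its application to causal discovery, *J. Causal Inference*, **3**, 97–108.

Portier, F. and Delyon, B. (2011). Test function: A new approach for covering the central subspace, arXiv:1106.1056.

Samarov, A. M. (1993). Exploring regression structure using nonparametric functional estimation, *J. Amer. Statist. Assoc.*, **88**, 836–847.

Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions, *Ann. Statist.*, **35**, 2654–2690.

Yin, X., Li, B. and Cook, R. D. (2008). Successive direction extraction for estimating the central subspace in a multiple-index regression, *J. Multivariate Anal.*, **99**, 1733–1757.

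Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products, arXiv:2312.15469.
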